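# Compressed Sensing for Clifford-Valued Signals with Logarithmic Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider trigonometric polynomials of order $\rho$ in $n$ variables built from Sommen's Clifford Fourier kernel, which for $n=2$ is the quaternionic kernel. We prove that any fixed polynomial with $M$ terms is recovered with high probability from $N\ge CM\log(2M)\log(2n\rho)$ uniformly random samples. One $\ell_1$-minimization gives relative error $e^{-N/(30M)}$, and at most $M+1$ partial $\ell_1$-minimizations give the exact coefficients. The gain comes from non-commutativity. For fixed $M$, $\rho$ and a small fixed noise level, $O(\log n)$ samples suffice, whereas with commuting imaginary units every method needs order $n$. For large $M$, $n\ge\log M$ and $\rho\ge\max\{n,(\log M)^{20}\}$, our bound for $\ell_1$-minimization is optimal up to a factor $O(\log\log M)$.

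## 1 Introduction

A trigonometric polynomial with $M$ terms, taken from $d$ possible frequencies, can be reconstructed by $\ell_1$-minimization from about $M\log d$ random samples. This theorem of Candès, Romberg and Tao [8], adapted to the torus by Rauhut [16], is one of the foundations of compressed sensing. Hypercomplex signal processing, for its part, stores several channels in one quaternion or Clifford number and analyses them with Sommen's kernel $e^{e_1k_1x_1}\cdots e^{e_nk_nx_n}$ [5,18]. Gomes, Hartmann and Kähler [12] joined the two subjects by carrying the bound $M\log d$ over to the quaternionic case $n=2$. There, as in the work on quaternionic Gaussian matrices [3], non-commutativity is an obstacle on the way to the classical bound. This leaves the question whether it brings any advantage.

We show that it brings an exponential advantage in the number of variables. For order $\rho$ we have $d=(2\rho+1)^n$, so the classical bound is proportional to $n$. For fixed $M$ the same is true of later results, such as [7] and the recent restricted isometry estimate [6]. For Sommen's kernel we replace $\log d$ by $\log(2M)\log(2n\rho)$. No noise-tolerant method achieves such a dependence on $n$ in the commutative hypercomplex algebra of the same dimension, which is used in NMR spectroscopy [14]. We also show that the new factor $\log M$ is nearly necessary for $\ell_1$-minimization.

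The closest earlier results concern vector-valued signals. Savings are known when the coefficients are random [10], when they lie in prescribed incoherent subspaces [2,4], or when the whole measurement matrix is Gaussian [19]. Here the coefficients are arbitrary, the basis is the standard one of Clifford analysis, and only the sampling points are random. The main new ingredient is that two atoms are nearly orthogonal at most individual points, whatever their coefficients, unless their frequencies are close in a combinatorial sense.

As in [12], our guarantees hold for each fixed signal, and we do not prove a restricted isometry property. They improve on $M\log d$ when $n$ is large compared with $\log(2M)\log n$. They give no improvement for $n=2$.

## 2 Preliminaries

Let $\mathcal A=C\ell_{0,n}$ be the real associative algebra generated by $e_1,\dots,e_n$ with
$$e_i^2=-1,\qquad e_ie_j=-e_je_i\quad(i\ne j).$$
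For $n=2$ this is $\mathbb H$. For $A=\{i_1<\dots<i_a\}$ put $e_A=e_{i_1}\cdots e_{i_a}$. Declaring these $2^n$ elements orthonormal defines a real inner product $\langle\cdot,\cdot\rangle$ and a norm $|\cdot|$. Conjugation is the anti-automorphism with $\bar e_i=-e_i$. It satisfies
$$\langle au,v\rangle=\langle u,\bar av\rangle,\qquad \bar e_A=(-1)^{|A|(|A|+1)/2}e_A,\qquad \bar e_Ae_B=\pm e_{A\triangle B}.\tag{2.1}$$

For a sequence $c$ in $\mathcal A$ we write $\|c\|_p=(\sum_k|c_k|^p)^{1/p}$, and $c_T$ is its restriction to $T$. Adjoints, traces and ranks are taken over $\mathbb R$.

### 2.1 Clifford Exponentials

Put $e^{e_it}=\cos t+e_i\sin t$ and
$$\Psi_k(x)=e^{e_1k_1x_1}\cdots e^{e_nk_nx_n},\qquad k\in\mathbb Z^n,\quad x\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n.$$
Since $\overline{\Psi_k}=\Psi_k^{-1}$, we have $|\Psi_k(x)u|=|u|$. If $x$ is uniformly distributed, then
$$\mathbb E\,\overline{\Psi_l(x)}\Psi_k(x)=\delta_{kl}.\tag{2.2}$$
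To see this, integrate over $x_i$ for the first $i$ with $k_i\ne l_i$.

For $\varepsilon\in\{\pm1\}^n$ let $\alpha_\varepsilon$ be the automorphism with $\alpha_\varepsilon(e_i)=\varepsilon_ie_i$. It is orthogonal, and
$$\Psi_k(\varepsilon_1x_1,\dots,\varepsilon_nx_n)=\alpha_\varepsilon(\Psi_k(x)).\tag{2.3}$$
Only real numbers are fixed by all $\alpha_\varepsilon$.

### 2.2 Two Inequalities

Let $D_j$ be real martingale differences with $|D_j|\le B$ whose conditional variances sum to at most $v$. Freedman's inequality [11] gives, for $t>0$,
$$\mathbb P\Big(\sum_jD_j\ge t\Big)\le\exp\Big(-\frac v{B^2}\,h\Big(\frac{Bt}v\Big)\Big)\le\Big(1+\frac{Bt}v\Big)^{-t/(2B)},\tag{2.4}$$
where $h(u)=(1+u)\log(1+u)-u$. We also use the Golden–Thompson inequality $\operatorname{Tr}e^{G+H}\le\operatorname{Tr}(e^Ge^H)$ for symmetric matrices.

## 3 Sparse Sampling of Clifford-Valued Signals

### 3.1 The Setting

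Let $\rho\ge1$ be an integer, and put $q=2\rho+1$, $\mathbb Z^n_\rho=[-\rho,\rho]^n\cap\mathbb Z^n$ and $d=q^n$. We consider polynomials
$$f(x)=\sum_{k\in\mathbb Z_\rho^n}\Psi_k(x)c_k,\qquad c_k\in\mathcal A.$$
Let $1\le M\le d$. The sequence $c$ is *$M$-sparse* if it has at most $M$ non-zero entries. In general we put $\sigma_M(c)=\min_{|T|=M}\|c_{T^c}\|_1$.

The sampling points $X=(x^1,\dots,x^N)$ are independent and uniform on $\mathbb T^n$, and $\mathcal F_Xc=(f(x^j))_{j\le N}$. Samples and coefficients belong to the same algebra. Hence
$$\theta=N/M$$
is also the ratio of the number of real measurements to the number of real unknowns on the support.

Given data $y$ with $\|y-\mathcal F_Xc\|_2\le\sqrt N\zeta$, *basis pursuit* is the problem
$$\|z\|_1\to\min\quad\text{s.t.}\quad\|\mathcal F_Xz-y\|_2\le\sqrt N\zeta.\tag{3.1}$$

For exact data we also use *iterated basis pursuit*, a variant of the support detection method of Wang and Yin [21]. It starts from $S=\emptyset$ and repeats the following steps.

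1. Choose any minimizer $z$ of $\|z_{S^c}\|_1$ subject to $\mathcal F_Xz=y$. If $z_{S^c}=0$, return $z$.
2. List the numbers $|z_k|$, $k\notin S$, as $m_1\ge m_2\ge\cdots$, followed by zeros. Choose $p$ maximizing $m_p-m_{p+1}$, and add the first $p$ indices to $S$.

### 3.2 The Number of Samples

In the first two theorems $C,\gamma>0$ are absolute constants, and we assume
$$N\ge CM\log(2M)\log(nq).\tag{3.2}$$

**Theorem 3.1** *Assume (3.2) and fix any sequence $c$. With probability at least $1-e^{-\gamma\theta}$, for all $\zeta\ge0$ and all admissible data, every minimizer $c^\sharp$ of (3.1) satisfies*
$$\|c^\sharp-c\|_1\le e^{-\theta/30}\|c\|_1+72\sqrt M\,\mathcal E+5\sqrt{\mathcal E\|c\|_1},\qquad\mathcal E=\sigma_M(c)+\sqrt M\zeta.$$

For an $M$-sparse signal and exact data only the first term remains. It can be removed in two ways.

**Theorem 3.2** *Assume (3.2), fix an $M$-sparse sequence $c$, and let $y=\mathcal F_Xc$. Each of the following holds with probability at least $1-e^{-\gamma\theta}$.*

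*(i) Iterated basis pursuit returns exactly $c$ after at most $M+1$ minimizations.*

*(ii) Suppose that all $c_k$ lie in a fixed real subspace $W\ne\{0\}$ of $\mathcal A$, and that also $N\ge CM\log\dim W$. Then $c$ is the unique minimizer of (3.1), with $\zeta=0$, among $W$-valued sequences.*

Next we compare with commuting units. Let $\mathcal H$ be the commutative algebra of dimension $2^n$ generated by $\mathbf i_1,\dots,\mathbf i_n$ with $\mathbf i_j^2=-1$. Give it the analogous norm and the kernel $\Phi_k(x)=\prod_je^{\mathbf i_jk_jx_j}$.

**Theorem 3.3** *There is a unit element $w\in\mathcal H$ with the following property. Let $0<\zeta\le1$. Suppose that a procedure, possibly randomized and adaptive, receives $N$ point values of $\sum_{k\in T}\Phi_kw$, each with an arbitrary error of norm at most $\zeta$. If it identifies every $T\subset\mathbb Z_\rho^n$ of size $M$ with probability at least $1/2$, then*
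$$N\ge\frac{M(n\log q-\log M)-\log2}{2\log(4M/\zeta)}.$$

For Sommen's kernel, any unit $w\in\mathcal A$ and $\zeta=10^{-3}M^{-3/2}$, Theorem 3.1 gives $\|c^\sharp-c\|_1<1/2$, so thresholding identifies $T$. For fixed $M$ and $\rho$, the same task therefore takes $O(\log n)$ samples with anticommuting units and at least order $n$ with commuting ones.

The last theorem concerns the factor $\log M$.

**Theorem 3.4** *There are absolute constants $M_0,\gamma_0>0$ with the following property. Let $M\ge M_0$, $n\ge\log M$ and $\rho\ge(\log M)^{20}$. There is an $M$-sparse $c\ne0$ such that, whenever*
$$N\le\gamma_0M\frac{\log M}{\log\log M}\log\rho,\tag{3.3}$$
*with probability at least $3/4$ every minimizer of (3.1) with $\zeta=0$ satisfies $\|c^\sharp-c\|_1\ge\frac12\|c\|_1$.*

If also $\rho\ge n$, then (3.2) and (3.3) differ only by a factor $O(\log\log M)$.

## 4 Proof of the Main Theorems

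Until the end of Sect. 4.4 we assume (3.2). The constant $\gamma$ may decrease from line to line, and $C$ is chosen last. In particular, fixed powers of $2M$ and $\theta$ can be absorbed into factors $e^{-\gamma\theta}$. We write $\mathcal F_{TX}$ for the restriction of $\mathcal F_X$ to sequences supported on $T$, and put $\eta=e^{-\theta/10}$.

Let $S\subset T\subset\mathbb Z^n_\rho$ with $|T|=M$, and let $s\in\mathcal A^T$ vanish on $S$. We call $\lambda\in\mathcal A^N$ a *certificate* for $s$ if $P=\mathcal F_X^*\lambda$ satisfies
$$P_S=0,\qquad\|P_T-s\|_2\le\eta,\qquad|P_l|\le\tfrac23\ \ (l\notin T),\qquad\|\lambda\|_2^2\le32/\theta.\tag{4.1}$$

The usual duality argument [7] also requires $\mathcal F_{TX}$ to be well conditioned. Matrix concentration would give this only at the price of a factor $\log\dim\mathcal A$, which is of order $n$. We use the strict convexity of $|\cdot|$ instead.

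**Lemma 4.1** *Let $R=T\setminus S$, and write $c_k=|c_k|u_k$ with $|u_k|=1$ for $k\in R$. Suppose that there are certificates for $(u_k)_{k\in R}$ and, for each $k\in R$, for the sequence with the single entry $\sqrt Mu_k$ at $k$. Put $\mu=\|c_{S^c}\|_1$ and $\mathcal E=\|c_{T^c}\|_1+\sqrt M\zeta$. If $\|z_{S^c}\|_1\le\mu$ and $\|\mathcal F_X(z-c)\|_2\le2\sqrt N\zeta$, then*
$$\|(z-c)_{S^c}\|_1\le e^{-\theta/30}\mu+72\sqrt M\,\mathcal E+5\sqrt{\mathcal E\mu}.$$

*Proof* Let $h=z-c$. A certificate for $s$ gives $|\langle P,h\rangle|=|\langle\lambda,\mathcal F_Xh\rangle|\le12\sqrt M\zeta$, and hence
$$|\langle s,h_T\rangle|\le\tfrac23\|h_{T^c}\|_1+\eta\|h_R\|_1+12\sqrt M\zeta.\tag{4.2}$$
The assumption $\|z_{S^c}\|_1\le\mu$ implies
$$\|z_R\|_1\le\|c_R\|_1+2\|c_{T^c}\|_1-\|h_{T^c}\|_1.$$
Put $g=\sum_{k\in R}(|z_k|-\langle u_k,z_k\rangle)\ge0$. Applying (4.2) to $s=(u_k)$, we obtain
$$g+\tfrac13\|h_{T^c}\|_1\le12\mathcal E+\eta\|h_R\|_1.\tag{4.3}$$
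Since $\|h_R\|_1\le2\mu$, the right side is at most $\mathcal E'=12\mathcal E+2\eta\mu$.

The other certificates now give $\sqrt M|\langle u_k,h_k\rangle|\le3\mathcal E'$ for $k\in R$. The part $h_k^\perp$ of $h_k$ orthogonal to $u_k$ satisfies
$$|h_k^\perp|^2=|z_k|^2-\langle u_k,z_k\rangle^2\le2|z_k|\,(|z_k|-\langle u_k,z_k\rangle).$$
By Cauchy–Schwarz, $\sum_{k\in R}|h_k^\perp|\le\sqrt{2\mu g}$. Altogether
$$\|h_{S^c}\|_1\le6\sqrt M\,\mathcal E'+\sqrt{2\mu\mathcal E'}.$$
The claim follows because $12\sqrt M\eta+2\sqrt\eta\le e^{-\theta/30}$. $\square$

For exact recovery we need injectivity. This requires an argument, since $\mathcal A$ has zero divisors for $n\ge3$.

**Lemma 4.2** *If $N\ge|T|$, then $\mathcal F_{TX}$ has trivial kernel with probability one.*

*Proof* We may assume $N=|T|$. The real determinant is analytic in $X$, so it suffices to find one good set of points. We use induction on the number $m$ of variables, always with coefficients in $\mathcal A$. The case $m=0$ is trivial. Write
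$$f(x',x_m)=\sum_{k'}\Psi_{k'}(x')\varphi_{k'}(x_m),\qquad\varphi_{k'}(t)=\sum_{a:(k',a)\in T}e^{e_mat}c_{k',a}.$$
For $t=0,1,\dots$ let $T_t$ consist of those $k'$ for which the last sum has more than $t$ terms. Let $X_t$ be a good set for $T_t$. Then $X=\bigcup_tX_t\times\{t\}$ has $|T|$ points.

Suppose that $f$ vanishes on $X$ and that all $\varphi_{k'}$ vanish at $0,\dots,t-1$. If $k'\notin T_t$, the coefficients of $\varphi_{k'}$ are zero, by the Vandermonde determinant with distinct nodes $e^{e_ma}$ in the field $\mathbb R[e_m]$. So $f(\cdot,t)$ has its frequencies in $T_t$ and vanishes on $X_t$. Thus all $\varphi_{k'}(t)$ are zero. Continuing until $T_t$ is empty gives $c=0$. $\square$

It remains to construct certificates. The difficulty is that $|P_l|$ has to be controlled for exponentially many $l$.

### 4.1 Analysis of the Products $\overline{\Psi_l}\Psi_k$

Fix $k,l\in\mathbb Z^n_\rho$. Call a coordinate $i$ *active* if $(k_i,l_i)\ne(0,0)$. An active coordinate has type $+$ if $l_i=k_i$, type $-$ if $l_i=-k_i$, and type $*$ otherwise. It is a *break* unless it and the preceding active coordinate both have type $+$ or both have type $-$. The first active coordinate is always a break. Let $\Delta(k,l)$ be the number of breaks.

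**Lemma 4.3** *For each $k$ there are at most $(nq)^m$ frequencies $l$ with $\Delta(k,l)=m$.*

*Proof* The positions of the breaks and the values of $l$ there determine $l$ from left to right. Indeed, let $i$ not be a break. If $k_i=0$, then $l_i=0$. Otherwise $l_i=\pm k_i$, with the sign given by the type of the preceding active coordinate. $\square$

The next lemma is where anticommutativity enters. For the kernel $\Phi_k$, the left side can equal $1/2$ for all $k\ne l$.

**Lemma 4.4** *For all $u,w\in\mathcal A$,*
$$\mathbb E\langle\Psi_k(x)u,\Psi_l(x)w\rangle^2\le2e^{-\Delta(k,l)/400}|u|^2|w|^2.$$

*Proof* Let $|u|=|w|=1$ and denote the left side by $\beta$. Since $\beta\le1$, we may assume $\Delta=\Delta(k,l)\ge2$.

*Step 1: a random set.* For $A\subset\{1,\dots,i-1\}$ and $\omega=k_i-(-1)^{|A|}l_i$ we have
$$e^{-e_il_ix_i}\,e_A\,e^{e_ik_ix_i}=\cos(\omega x_i)\,e_A+\sin(\omega x_i)\,e_{A\cup\{i\}}.$$
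Consequently $\overline{\Psi_l}\Psi_k=\sum_Az_Ae_A$, where
$$z_A(x)=\prod_{i\notin A}\cos(\omega_ix_i)\prod_{i\in A}\sin(\omega_ix_i),\qquad\omega_i=k_i-(-1)^{|A\cap[1,i)|}l_i.$$
The function $z_A$ is odd in $x_i$ for $i\in A$ and even in the other variables. So the $z_A$ are orthogonal, and
$$\beta=\sum_Ap(A)\langle e_Au,w\rangle^2,\qquad p(A)=\mathbb Ez_A^2.$$

Here $p$ is the law of a random set built by scanning $i=1,\dots,n$. The index $i$ is skipped if it is inactive, if it has type $+$ and the current set has even size, or if it has type $-$ and the current set has odd size. In all other cases it is taken with probability $1/2$.

*Step 2: removing $u$ and $w$.* Let $A,A'$ be independent with law $p$, and put $B=A\triangle A'$. We bound the quadratic form $\beta$ in $w$ by its Frobenius norm and use (2.1). This gives
$$\beta^2\le\mathbb E\langle e_Au,e_{A'}u\rangle^2=\mathbb E\langle e_Bu,u\rangle\langle\bar e_Bu,u\rangle\le\big\|\mathbb E\,(-1)^{|B|(|B|+1)/2}e_B\otimes e_B\big\|,$$
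where the last norm is the operator norm on $\mathcal A\otimes_{\mathbb R}\mathcal A$. This step is a partial transposition, as used for quantum channels in [15].

The operators $e_i\otimes e_i$ are commuting symmetric involutions, and $e_B\otimes e_B$ is their product over $i\in B$. With the complex unit $\mathrm i$ we have $(-1)^{b(b+1)/2}=\operatorname{Re}((1+\mathrm i)\mathrm i^b)$. Simultaneous diagonalization therefore yields
$$\beta^2\le\sqrt2\max_{\varepsilon\in\{\pm1\}^n}\Big|\mathbb E\prod_{j\in B}(\mathrm i\varepsilon_j)\Big|.\tag{4.4}$$

*Step 3: transfer matrices.* Fix $\varepsilon$. Split $\mathbb E\prod_{j\in B,\,j\le i}(\mathrm i\varepsilon_j)$ into three parts, according to whether none, one or both of $A\cap[1,i]$ and $A'\cap[1,i]$ have odd size. The parts have the form $v_0,\mathrm iv_1,v_2$ with $v\in\mathbb R^3$. Initially $v=(1,0,0)^{\mathsf T}$.

An inactive coordinate leaves $v$ unchanged. By Step 1, an active coordinate $i$ multiplies $v$, according to its type and with $\tau=\varepsilon_i$, by
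$$K_+=\frac14\begin{pmatrix}4&-2\tau&1\\0&2&2\tau\\0&0&1\end{pmatrix},\quad
K_-=\frac14\begin{pmatrix}1&0&0\\2\tau&2&0\\1&-2\tau&4\end{pmatrix},\quad
K_*=\frac14\begin{pmatrix}1&-\tau&1\\2\tau&2&2\tau\\1&-\tau&1\end{pmatrix}.$$

All columns have $\ell_1$-norm one, so $\|Kv\|_1\le\|v\|_1$. We say that $K$ *shortens* $v$ if the inequality is strict. This happens as soon as some entry of $Kv$ contains two summands of opposite signs. The first two rows show that $K_+$ and $K_*$ shorten $v$ if $v_1v_2\ne0$. The last two rows show that $K_-$ and $K_*$ shorten $v$ if $v_0v_1\ne0$. In particular, all three matrices shorten any *full* vector, meaning one without zero entries.

Take three consecutive active coordinates of which the second is a break. We claim that the product of their matrices shortens each standard basis vector.

- If the first type is $*$, every basis vector becomes full and is shortened in the second step.
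- If the first type is $+$, the second is $-$ or $*$. The vector $(1,0,0)$ is full after two steps and is shortened in the third. The vectors $(0,1,0)$ and $(0,0,1)$ satisfy $v_0v_1\ne0$ after one step and are shortened in the second.
- If the first type is $-$, exchange $v_0$ and $v_2$ in the previous case.

The entries of the product lie in $\frac1{64}\mathbb Z$. Hence its operator norm on $\ell_1$ is at most $63/64$.

At least $\Delta-2$ breaks are neither the first nor the last active coordinate. Taking every third of them gives at least $(\Delta-2)/3$ disjoint triples of the above kind. By (4.4),
$$\beta\le2^{1/4}(63/64)^{(\Delta-2)/6}\le2e^{-\Delta/400}.\qquad\square$$

### 4.2 Analysis of the Certificate

We build the certificate one sample at a time. The construction is a version of Gross's golfing scheme [13] whose steps are damped Kaczmarz projections [20].

**Lemma 4.5** *Fix $T$ with $|T|=M$ and $s\in\mathcal A^T$ with $\|s\|_2\le\sqrt M$. With probability at least $1-e^{-\gamma\theta}$, the vector $\lambda$ constructed below and $P=\mathcal F_X^*\lambda$ satisfy*
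$$\|P_T-s\|_2\le\sqrt Me^{-\theta/8},\qquad|P_l|\le\tfrac12\ \ (l\notin T),\qquad\|\lambda\|_2^2\le32/\theta.$$

*Proof* Define $a_j:\mathcal A^T\to\mathcal A$ by $a_jr=\sum_{k\in T}\Psi_k(x^j)r_k$. Then $a_ja_j^*=MI$ and $\mathbb Ea_j^*a_j=I$. For step sizes $\kappa_j\in(0,1]$ set
$$r_0=s,\qquad\lambda_j=\frac{\kappa_j}Ma_jr_{j-1},\qquad r_j=r_{j-1}-a_j^*\lambda_j.\tag{4.5}$$
Thus $P_T=s-r_N$. Put
$$t_j=\frac{\|r_j\|_2}{\sqrt M},\qquad b_j=\kappa_jt_{j-1},\qquad\xi_j=\frac{|a_jr_{j-1}|^2}{M\|r_{j-1}\|_2^2}\in[0,1],$$
with $\xi_j=1/M$ if $r_{j-1}=0$. Expanding the squares gives
$$t_j^2=t_{j-1}^2\big(1-\kappa_j(2-\kappa_j)\xi_j\big),\qquad|\lambda_j|^2=b_j^2\xi_j.$$
In particular $|\lambda_j|^2\le t_{j-1}^2-t_j^2$. For any step sizes we obtain
$$t_{j-1}-t_j\ge\tfrac12b_j\xi_j,\qquad\|\lambda\|_2^2\le\|s\|_2^2/M.\tag{4.6}$$

Now let $b=16/\theta$. Choose $\kappa_j$ as the largest of $1,\frac12,\frac14,\dots$ for which $b_j\le b$. It depends only on $x^1,\dots,x^{j-1}$, and $b_j\ge\min\{t_{j-1},b/2\}$. By (4.6),
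$$\|\lambda\|_2^2\le b\sum_jb_j\xi_j\le2b=32/\theta.$$

*The entries on $T$.* Each $\xi_j$ has conditional mean $1/M$, and $e^{-t}\le1-\frac58t$ on $[0,1]$. So $\mathbb E\exp(-\sum\xi_j)\le e^{-5\theta/8}$. Hence $\sum\xi_j\ge\theta/2$ with probability at least $1-e^{-\theta/8}$. On this event, if $t_N>0$, then (4.6) gives
$$\frac\theta4\le\sum_j\int_{t_j}^{t_{j-1}}\frac{dt}{\min\{t,b/2\}}\le\frac2b+\log\frac1{t_N}.$$
Therefore $t_N\le e^{-\theta/8}$.

*The entries outside $T$.* Fix $l\notin T$, and put
$$m=\min_{k\in T}\Delta(k,l),\qquad\delta_m=\min\{1,\,2Me^{-m/400}\}.$$
By (2.2), Cauchy–Schwarz and Lemma 4.4, all fixed $r$ and $w$ satisfy
$$\mathbb E\langle a_jr,\Psi_l(x^j)w\rangle^2\le\delta_m\|r\|_2^2|w|^2.\tag{4.7}$$

By (2.2), the elements $V_j=\overline{\Psi_l(x^j)}\lambda_j$ are martingale differences. Let $U_j=V_1+\dots+V_j$, so that $P_l=U_N$. Put $D_j=\langle U_{j-1},V_j\rangle$ if $|U_i|\le\frac12$ for all $i<j$, and $D_j=0$ otherwise.

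Suppose that $|P_l|>\frac12$. Expanding $|U_j|^2$ at the first $j$ with $|U_j|>\frac12$ gives
$$\tfrac14<\|\lambda\|_2^2+2\sum_{j\le N}D_j.$$
Since $32/\theta\le\frac18$, this forces $\sum D_j\ge\frac1{16}$.

We have $|D_j|\le b/2=8/\theta$. By (4.7), the conditional variances of the $D_j$ sum to at most $N\delta_mb^2/(4M)=64\delta_m/\theta$. So (2.4) yields
$$\mathbb P\big(|P_l|>\tfrac12\big)\le\Big(1+\frac1{128\,\delta_m}\Big)^{-\theta/256}.$$

By Lemma 4.3, at most $M(nq)^m$ indices $l$ have a given value of $m$. Let $m_0=800\log(256M)$. For $m>m_0$ we have $1/(128\delta_m)\ge e^{m/800}$. The sum of the probabilities over all $l\notin T$ is therefore at most
$$2M(nq)^{m_0}\Big(\frac{129}{128}\Big)^{-\theta/256}+M\sum_{m>m_0}\big(nq\,e^{-\theta/204800}\big)^m.$$
By (3.2) this is at most $e^{-\gamma\theta}$. $\square$

For the iterated method, $P$ has to vanish exactly on $S$.

**Lemma 4.6** *Fix $S\subset T$ with $|T|=M$, and $s\in\mathcal A^T$ with $s_S=0$ and $\|s\|_2\le\sqrt M$. With probability at least $1-e^{-\gamma\theta}$ there is a certificate for $s$.*

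*Proof* Take $\lambda$ from Lemma 4.5, and let $\Pi$ be the orthogonal projection onto the range of $\mathcal F_{SX}$. Replacing $\lambda$ by $\lambda-\Pi\lambda$ makes $P_S$ zero and does not increase $\|\lambda\|_2$. It changes each $P_l$ by at most $\sqrt N\|\Pi\lambda\|_2$. So (4.1) follows once we show
$$\|\Pi\lambda\|_2\le2\sqrt Me^{-\theta/8}.\tag{4.8}$$

Write $\Pi=\Pi_0+\Pi_1$, where $\Pi_0$ and $\Pi_1$ are the spectral projections of $\mathcal F_{SX}\mathcal F_{SX}^*$ for $(0,1]$ and $(1,\infty)$. Since $s_S=0$, Lemma 4.5 gives
$$\|\Pi_1\lambda\|_2\le\|\mathcal F_{SX}^*\lambda\|_2\le\sqrt Me^{-\theta/8}.$$

Next, $G=\mathcal F_{SX}^*\mathcal F_{SX}/M$ is a sum of $N$ independent matrices $0\preceq G_j\preceq I$ with mean $I/M$. Thus $\mathbb Ee^{-G_j}\preceq(1-\frac5{8M})I$. Repeated use of the Golden–Thompson inequality, as in [1], gives
$$\mathbb E\operatorname{rank}\Pi_0\le e\,\mathbb E\operatorname{Tr}e^{-G}\le e\,2^nMe^{-5\theta/8}.$$

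Fix a deterministic sequence $\kappa$ of step sizes. Then (4.5) defines a linear map $s\mapsto Y_\kappa s=\lambda$, and $\|Y_\kappa\|^2\le1/M$ by (4.6). Consider the positive semidefinite operator $H=Y_\kappa^*\Pi_0Y_\kappa$. Since $\Pi_0$ is a real polynomial in $\mathcal F_{SX}\mathcal F_{SX}^*$, the operator $H$ is left multiplication by an $M\times M$ matrix over $\mathcal A$.

By (2.3), reflecting all sampling points by $\varepsilon$ conjugates $Y_\kappa$ and $\Pi_0$ by the orthogonal map $\alpha_\varepsilon$. It therefore applies $\alpha_\varepsilon$ to each entry of $H$. The reflection preserves the law of $X$, so $\mathbb EH$ has real entries. Every eigenvalue of $\mathbb EH$ then has multiplicity at least $2^n$, and
$$\mathbb E\|\Pi_0Y_\kappa s\|_2^2\le M2^{-n}\,\mathbb E\operatorname{Tr}H\le2^{-n}\,\mathbb E\operatorname{rank}\Pi_0\le eMe^{-5\theta/8}.$$
By Markov's inequality, $\|\Pi_0Y_\kappa s\|_2\le\sqrt Me^{-\theta/8}$ except with probability $e^{1-3\theta/8}$.

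The step sizes actually used in Lemma 4.5 are non-decreasing powers of two in $(8/\theta,1]$. There are at most $(N+1)^{\log_2\theta}\le(2M\theta)^{\log_2\theta}$ such sequences. Since $M\le q^n$, we have $\log(2M)\log(nq)\le(nq)^2$. So (3.2) and the monotonicity of $\theta/\log\theta$ imply
$$\frac\theta{\log\theta}\ge\frac C{\log C+2}\log(2M).$$
For large $C$ the number of sequences is thus at most $e^{\theta/4}$. A union bound over them proves (4.8). $\square$

### 4.3 Proof of Theorem 3.1

Let $T$ carry $M$ largest entries of $c$, and let $S=\emptyset$. By Lemma 4.6, the $M+1$ certificates required in Lemma 4.1 exist with probability at least $1-(M+1)e^{-\gamma\theta}$. This event does not involve the noise.

Since $c$ is feasible for (3.1), we have $\|c^\sharp\|_1\le\|c\|_1$ and $\|\mathcal F_X(c^\sharp-c)\|_2\le2\sqrt N\zeta$. Lemma 4.1 gives the result. $\square$

### 4.4 Proof of Theorem 3.2

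Choose $T\supset\operatorname{supp}c$ with $|T|=M$. Now $\mathcal E=0$.

(i) There are at most $M+1$ level sets $\{k:|c_k|>t\}$, $t\ge0$. By Lemmas 4.6 and 4.2, with probability at least $1-e^{-\gamma\theta}$, Lemma 4.1 applies with each of them as $S$, and $\mathcal F_{TX}$ is injective.

Suppose that the current set $S$ is a level set, as it is at the start. If $S=\operatorname{supp}c$, the minimum is zero. The minimizer is then supported on $S$ and equals $c$ by injectivity.

Otherwise let $\nu=\max_{k\notin S}|c_k|>0$. Lemma 4.1 gives
$$|z_k-c_k|\le e^{-\theta/30}M\nu\le\frac\nu{8M}\qquad(k\notin S).$$
So $m_1\ge7\nu/8$ and $m_{M+1}\le\nu/8$. The method does not stop, and the largest gap is at least $3\nu/(4M)$, which is more than twice the error. Every added index therefore has $c_k\ne0$, and a larger value of $|c_k|$ than every index that remains outside. The new set is a strictly larger level set. This can happen at most $M$ times.

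(ii) Let $S=\emptyset$, let $z$ be a $W$-valued minimizer, and put $h=z-c$. We use certificates for $(u_k)_{k\in T}$ and for all sequences with a single entry $\sqrt Mw$ at some $k\in T$, where $w$ runs through an orthonormal basis of $W$. These $1+M\dim W$ certificates exist with probability at least $1-e^{-\gamma\theta}$.

By (4.3), $\|h_{T^c}\|_1\le3\eta\|h_T\|_1$. Then (4.2) gives $|\langle w,h_k\rangle|\le3\eta\|h_T\|_1$. Summing over $w$ and $k$, we find
$$\|h_T\|_1\le3\eta M\dim W\,\|h_T\|_1.$$
Since $3\eta M\dim W<1$, it follows that $h=0$. $\square$

### 4.5 Proof of Theorem 3.3

We use a counting argument in the spirit of [9]. Let $w$ be the normalization of $\prod_{j\ge2}(1-\mathbf i_1\mathbf i_j)$, which is non-zero because its scalar part is one. Then $\mathbf i_jw=\mathbf i_1w$ for all $j$. Every sample therefore has the form $\alpha w+\beta\,\mathbf i_1w$ with real $\alpha,\beta\in[-M,M]$.

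Round $\alpha$ and $\beta$ to the nearest multiples of $\zeta$. This is an admissible error, and it leaves at most $(4M/\zeta)^2$ possible answers to each query. Once its internal randomness is fixed, the procedure has at most $(4M/\zeta)^{2N}$ possible outputs. Averaging over $T$ gives
$$(4M/\zeta)^{2N}\ge\tfrac12\binom dM\ge\tfrac12(d/M)^M.\qquad\square$$

The same count applies to the $n\rho$ real polynomials $2\cos(ax_i)$, $1\le a\le\rho$, which are 2-sparse for Sommen's kernel. It gives $(8/\zeta)^N\ge n\rho/2$. So for fixed $M\ge2$ and a fixed noise level, no method improves on the order $\log(nq)$ in (3.2).

### 4.6 Proof of Theorem 3.4

If every second variable equals $\pi/4$, the kernel becomes commutative in the remaining variables. An $M$-sparse signal can concentrate near such a slice in about $\log M/\log\log M$ variables. We exploit this with Riesz products, as in the classical theory of Sidon sets.

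*Parameters.* Let $r=\lfloor\log M/(2\log\log M)\rfloor$. For large $M$,
$$2r+1\le n,\qquad(5r)^r\le\sqrt M,\qquad M\le\rho^{r/8}.$$
Fix a real even trigonometric polynomial $Q(t)=\sum_{|a|\le L_0}Q_ae^{\mathrm iat}$ with $|Q|\le1$ and $\sum|Q_a|\ge88$. The real part of a normalized Rudin–Shapiro polynomial [17] will do, with $L_0$ an absolute constant.

Let $L$ be the largest integer with $(2L_0+1)(2L+3)^r\le M$. For large $M$ we have $r\le L<\rho$ and $L_0\le\rho$. Since $(2L+5)^r\le e^2(2L+1)^r$, the maximality of $L$ gives $(2L+1)^{-r}\le C_1/M$ with $C_1$ absolute. We write $\mathsf D_L(t)=(2L+1)^{-1}\sum_{|a|\le L}e^{\mathrm iat}$.

*The signal.* Put $x''=(x_3,x_5,\dots,x_{2r+1})$, and let $\mathbb E''$ denote integration over these variables. For $a\in\Omega=(\mathbb Z\cap(\rho/2,\rho])^r$ and a unit element $w$, define
$$B_a(x)=\prod_{t=1}^r\big(e^{e_{2t}x_{2t}}\,e^{e_{2t+1}a_tx_{2t+1}}\big)\,w,\qquad\chi_a(x)=\cos\langle a,x''\rangle,\qquad g=\mathbb E''[\chi_aB_a].$$
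The factors are in increasing order, so each $B_a$ is a single atom with coefficient $w$. The function $g$ does not depend on $a$, and it has degree at most one in each of $x_2,x_4,\dots,x_{2r}$.

Let $h_t=e^{e_{2t}\pi/4}$ and $J_t=h_te_{2t+1}h_t^{-1}=e_{2t}e_{2t+1}$. Then $J_t^2=-1$, and $J_t$ commutes with $J_{t'}$ and $h_{t'}$ for $t'\ne t$. As in Sect. 4.5, there is a unit $w'$ with $J_tw'=J_1w'$ for all $t$. Choose $w=(h_1\cdots h_r)^{-1}w'$. On the slice $x_2=x_4=\dots=x_{2r}=\pi/4$ we get $B_a=e^{J_1\langle a,x''\rangle}w'$, and hence $g=w'/2$.

Now set
$$\phi(x)=Q(x_1)\prod_{t=1}^r\mathsf D_L(x_{2t}-\pi/4),\qquad f=\phi\,g=Q(x_1)\,f_0(x_2,x_4,\dots,x_{2r}).$$
The polynomial $f_0$ has degree at most $L+1$ in each of its variables. By (2.2) and a dimension count, it is a combination of the $(2L+3)^r$ atoms in the corresponding box. Its coefficients have $\ell_1$-norm at least $\sup|f_0|\ge\frac12$. Since $Q(x_1)=\sum Q_ae^{e_1ax_1}$, the coefficient sequence $c$ of $f$ is $M$-sparse and
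$$\|c\|_1\ge44.\tag{4.9}$$

*An approximate interpolant.* Let $u_j=\phi(x^j)\in[-1,1]$, so that $\mathbb E\|u\|_2^2\le C_1N/M$. If $\gamma_0$ is small, then (3.3) gives $N\le\rho^{r/4}$ and, except with probability $1/16$,
$$\|u\|_2^2\le\tfrac r8\log\rho.\tag{4.10}$$
Define
$$F_a=\prod_{j=1}^N\big(1+u_j\chi_a(x^j)\big)\ge0,\qquad\tilde f=\frac1{|\Omega|}\sum_{a\in\Omega}F_aB_a.$$
From now on $\mathbb E''$ integrates over the $x''$-coordinates of all sampling points, on which $u$ does not depend. We have
$$\mathbb E''F_a=1,\qquad\mathbb E''[F_aB_a(x^j)]=u_j\,g(x^j)=f(x^j).$$
In particular, the coefficients of $\tilde f$ have $\ell_1$-norm at most $16$, except with probability $1/16$.

We estimate the variance. In the variable $x_{2t+1}$, the function $B_a$ has only the frequencies $\pm a_t$, and $\chi_aB_a$ has only $0$ and $\pm2a_t$, where $2a_t>\rho$. For $a\ne a'$, the functions $1,\chi_a,\chi_{a'}$ are orthogonal. It follows that
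$$\mathbb E''\langle F_aB_a(x^j),F_{a'}B_{a'}(x^j)\rangle=u_j^2\,\mathbb E''\langle\chi_aB_a,\chi_{a'}B_{a'}\rangle(x^j).$$
This is at most $u_j^2$. It equals $|f(x^j)|^2$ if $a_t\ne a_t'$ for every $t$, which fails for at most a fraction $2r/\rho$ of the pairs. For $a=a'$ the left side is $\mathbb E''F_a^2\le e^{\|u\|_2^2}$. Thus, under (4.10) and for large $M$,
$$\mathbb E''\sum_j|\tilde f(x^j)-f(x^j)|^2\le Ne^{\|u\|_2^2}\Big(\frac2\rho\Big)^r+\frac{2r}\rho\|u\|_2^2\le\rho^{3r/8}\Big(\frac2\rho\Big)^r+\frac{r^2\log\rho}{4\rho}\le1.$$
Except with a further probability $1/16$, the vector of errors at the sampling points has $\ell_2$-norm at most $4$.

*Correction.* Summing over $k_n,k_{n-1},\dots,k_1$ in turn shows that $d^{-1}\mathcal F_X\mathcal F_X^*$ is the real $N\times N$ matrix with entries $\prod_i\mathsf D_\rho(x_i^j-x_i^{j'})$. Its diagonal entries are one, and its other entries have second moment $1/d$. Since $N^2/d\le1/64$, Markov's inequality for the Frobenius norm gives $\mathcal F_X\mathcal F_X^*\succeq\frac d2I$, except with probability $1/16$. The error vector is then interpolated by a sequence of $\ell_2$-norm at most $4\sqrt{2/d}$, and hence of $\ell_1$-norm less than $6$.

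With probability at least $3/4$, we have found a feasible sequence of $\ell_1$-norm at most $22$. By (4.9), every minimizer satisfies $\|c^\sharp\|_1\le\frac12\|c\|_1$, and the theorem follows. $\square$

## 5 Applications

Digital data live on a grid. The proofs of Lemmas 4.4–4.6 use only three properties of the law of $x$:

- its coordinates are independent and symmetric;
- the relation (2.2) holds on $\mathbb Z^n_\rho$;
- $\mathbb E\sin^2(\omega x_i)=\frac12$ for integers $0<|\omega|\le2\rho$.

Since $q$ is odd, all three hold for the uniform distribution on $\frac{2\pi}q\mathbb Z^n_\rho$. This gives the following.

**Corollary 5.1** *Theorems 3.1 and 3.2(ii) remain valid if the sampling points are independent and uniform on the grid $\frac{2\pi}q\mathbb Z_\rho^n$.*

On the grid the kernel is symmetric in position and frequency. We may therefore regard $c$ as an image with $q^n$ pixels, and the data as entries of its discrete Clifford Fourier transform. Suppose that the image has $M$ non-zero pixels and $n+1$ channels, stored in $W=\operatorname{span}\{1,e_1,\dots,e_n\}$. Then, with high probability, a single $\ell_1$-minimization recovers it exactly from $O(M\log(2M)\log(nq))$ random Clifford-valued entries of the transform.

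For unrestricted coefficients, $W=\mathcal A$, Theorem 3.2(ii) gives exact recovery by a single minimization from $O(M(n+\log(2M)\log(nq)))$ samples, compared with the classical order $Mn\log q$. We do not know whether the term $Mn$ can be dropped without iterating. Nor do we know whether a number of samples polylogarithmic in $n$ and nearly linear in $M$ gives stable recovery of all $M$-sparse signals simultaneously.

## References

1. Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory **48**, 569–579 (2002)
2. Ayaz, U., Dirksen, S., Rauhut, H.: Uniform recovery of fusion frame structured sparse signals. arXiv:1407.7680 (2014)
3. Badeńska, A., Błaszczyk, Ł.: Quaternion Gaussian matrices satisfy the RIP. arXiv:1704.08894 (2017)
4. Boufounos, P., Kutyniok, G., Rauhut, H.: Sparse recovery from combined fusion frame measurements. arXiv:0912.4988 (2009)
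5. Brackx, F., Delanghe, R., Sommen, F.: Clifford Analysis. Pitman, Boston (1982)
6. Burstein, W., Iosevich, A., Krause, B.: Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568 (2026)
7. Candès, E., Plan, Y.: A probabilistic and RIPless theory of compressed sensing. IEEE Trans. Inform. Theory **57**, 7235–7254 (2011)
8. Candès, E., Romberg, J., Tao, T.: Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. IEEE Trans. Inform. Theory **52**, 489–509 (2006)
9. Do Ba, K., Indyk, P., Price, E., Woodruff, D.: Lower bounds for sparse recovery. In: Proc. 21st ACM–SIAM Symposium on Discrete Algorithms, pp. 1190–1197 (2010)
10. Eldar, Y., Rauhut, H.: Average case analysis of multichannel sparse recovery using convex relaxation. IEEE Trans. Inform. Theory **56**, 505–519 (2010)
11. Freedman, D.: On tail probabilities for martingales. Ann. Probab. **3**, 100–118 (1975)
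12. Gomes, N., Hartmann, S., Kähler, U.: Compressed sensing for quaternionic signals. Complex Anal. Oper. Theory **11**, 417–455 (2017)
13. Gross, D.: Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inform. Theory **57**, 1548–1566 (2011)
14. Monajemi, H., Donoho, D., Hoch, J., Schuyler, A.: Incoherence of partial-component sampling in multidimensional NMR. arXiv:1702.01830 (2017)
15. Montanaro, A.: Weak multiplicativity for random quantum channels. Commun. Math. Phys. **319**, 535–555 (2013)
16. Rauhut, H.: Random sampling of sparse trigonometric polynomials. Appl. Comput. Harmon. Anal. **22**, 16–42 (2007)
17. Rudin, W.: Some theorems on Fourier coefficients. Proc. Amer. Math. Soc. **10**, 855–859 (1959)
18. Sommen, F.: Hypercomplex Fourier and Laplace transforms I. Illinois J. Math. **26**, 332–352 (1982)
19. Stojnic, M., Parvaresh, F., Hassibi, B.: On the reconstruction of block-sparse signals with an optimal number of measurements. IEEE Trans. Signal Process. **57**, 3075–3085 (2009)
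20. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**, 262–278 (2009)
21. Wang, Y., Yin, W.: Sparse signal reconstruction via iterative support detection. SIAM J. Imaging Sci. **3**, 462–491 (2010)
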